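# WHEN INCONSISTENT ORDERS OUTPERFORM CONSISTENT ORDERS IN CYCLIC COORDINATE DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a positive definite quadratic problem with a 2-cyclic Hessian, cyclic coordinate descent (CCD) in a consistent order is about twice as fast as randomized coordinate descent (RCD) when the problem is ill-conditioned. If the Hessian is also an M-matrix, no cyclic order does better. In this paper, we determine how much better another order can be without this sign condition. Over all $n\times n$ positive definite 2-cyclic matrices, the largest ratio between the asymptotic rate of an arbitrary cyclic order and that of a consistent order is $\Theta(n/\log n)$. The same holds for the ratio to uniformly sampled RCD when the diagonally scaled Hessian has smallest eigenvalue at most $1/2$. We also construct 2-cyclic matrices of growing dimension and unbounded condition number on which the spectral radius of CCD is a fixed constant below one. On these matrices, CCD outperforms optimal successive overrelaxation in every consistent order by an unbounded factor. All comparisons concern asymptotic worst-case rates.

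## 1. Introduction

We consider coordinate descent with exact minimization for the problem

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TAx, \tag{1.1}$$

where $A$ is positive definite, has unit diagonal, and has smallest eigenvalue $\mu$. The *cyclic* method (CCD) visits the coordinates in a fixed order, and the *randomized* method (RCD) samples them uniformly and independently. General rate estimates favor RCD [1, 8], and Sun and Ye [12] showed that CCD can be slower by a factor of order $n^2$.

Gürbüzbalaban, Ozdaglar, Parrilo and Vanli [4] identified two classes on which the comparison is reversed: consistently ordered 2-cyclic matrices and irreducible M-matrices. On both, the ratio of the asymptotic rates of CCD and RCD tends to $2$ as $\mu\to0$. For irreducible M-matrices, and for matrices sign-similar to them, they also showed that a consistent order is the best cyclic order whenever one exists. This optimality goes back to a conjecture of Young and the work of Varga [13]. Its proof uses Perron–Frobenius theory, so it says nothing about the best order for a 2-cyclic matrix with arbitrary signs.

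Several other works study the effect of the order. Oswald [9] showed that, for bounded $\|A\|$, a bad order can cost a factor of order $\log^2n$ and no more. Oswald and Zhou [10] showed that some order avoids this loss. Yu and Diakonikolas [17] gave conditions under which the cyclic Kaczmarz method beats its randomized version. For Gibbs samplers, mixing times can favor either scan [5, 11], while a deterministic scan gains at most a factor of two when progress is measured by the operator norm of one sweep [6]. We are not aware of an earlier example of 2-cyclic matrices on which some order beats the consistent orders by an unbounded factor.

We prove the following for positive definite 2-cyclic matrices with unit diagonal.

- No cyclic order has an asymptotic rate more than $O(n/\log n)$ times that of a consistent order (Theorem 4.3).
- This factor is attained, up to an absolute constant, at every prescribed rate below a constant multiple of $(\log n)^{-8}$ (Theorem 4.7).
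- For every $\gamma\in(0,1)$, the spectral radius of CCD can stay at a constant $\rho_\gamma<1$ while $\mu\le n^{-\gamma}$ and $n\to\infty$. This is impossible for $\gamma=1$ (Theorem 4.9).

**Outline:** Section 2 sets up the iterations. Section 3 defines the rates and gives a $4\times4$ example. Section 4 contains the upper bound, the construction and their consequences, and Section 5 concludes. Two lemmas are proved in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho(\cdot)$ for the spectral radius, and $s_1(X)\ge s_2(X)\ge\cdots$ for singular values. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. We define $\Gamma(X)$ by $\Gamma(X)_{p,q}=\operatorname{sgn}(q-p)X_{p,q}$. A real skew-symmetric matrix of even size is orthogonally similar to $\bigoplus_l\tau_lJ$, where $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and $\tau_l\ge0$. We call the $\tau_l$ its *frequencies*.

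## 2. Coordinate Descent Methods

Both methods are invariant under diagonal scaling, so we use the following normalization.

**Assumption 1.** *The matrix $A\ne I$ is real, symmetric and positive definite, and its diagonal entries equal $1$. Its smallest eigenvalue is $\mu\in(0,1)$.*

Write $A=I-L-L^T$ with $L$ strictly lower triangular. One epoch of CCD in the order $1,\dots,n$ multiplies the iterate by $C=(I-L)^{-1}L^T$. Other orders correspond to symmetric permutations of $A$. With

$$S=L^T-L=\Gamma(I-A),\qquad G=I+S,$$

we have

$$C=(G+A)^{-1}(G-A). \tag{2.1}$$

Hence the eigenvalues $\lambda$ of $C$ and the eigenvalues $w$ of $A^{-1}G$ are related by

$$w=\frac{1+\lambda}{1-\lambda}. \tag{2.2}$$

We also use the Ostrowski–Reich theorem [14]: a symmetric matrix with unit diagonal is positive definite if and only if $\rho(C)<1$.

## 3. Comparison of the Convergence Rates

### 3.1. Asymptotic Rates

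As in [4], the asymptotic worst-case rate of CCD per epoch is $\mathcal R(C)=-\log\rho(C)$. The rate of the expected iterate of RCD is $\mathcal R_{\rm rcd}=-n\log(1-\mu/n)$ [4, Lemma 4.1].

The matrix $A$ is *2-cyclic* if the graph of its nonzero off-diagonal entries is bipartite. This class is closed under symmetric permutations, so a statement about all 2-cyclic matrices covers all cyclic orders. Every such matrix has a *consistent* order in the sense of Young [16], for instance one that visits the two sides of the bipartition in succession. All consistent orders have the same rate [16], [4, Theorem 4.5], namely

$$\mathcal R_{\rm co}=-2\log(1-\mu).$$

By Young's theorem [16], successive overrelaxation (SOR) in a consistent order with the optimal parameter has rate $\mathcal R_{\rm sor}=2\operatorname{artanh}\sqrt{\mu(2-\mu)}$. Therefore

$$\mathcal R_{\rm rcd}\asymp\mathcal R_{\rm co}\asymp\mu,\qquad \mathcal R_{\rm sor}\asymp\sqrt\mu\qquad\text{for }\mu\le\tfrac12. \tag{3.1}$$

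### 3.2. A Motivating Example

Fix $\varrho\in(0,1)$ and let

$$p_\pm=\frac\varrho4\left(3+\varrho\pm(1-\varrho)\sqrt{\frac{9+\varrho}{1+\varrho}}\right).$$

Then $p_++p_-=\varrho(3+\varrho)/2$, $\ p_+p_-=2\varrho^3/(1+\varrho)$ and $\varrho<p_+<1$. Put $u=\sqrt{p_+/2}$ and $v=\sqrt{p_-/2}$, and consider the 2-cyclic matrix

$$A=\begin{bmatrix}1&-u&0&u\\-u&1&-v&0\\0&-v&1&-v\\u&0&-v&1\end{bmatrix}.$$

Its eigenvalues are $1\pm\sqrt{p_+}$ and $1\pm\sqrt{p_-}$, so the consistent order $1,3,2,4$ has spectral radius $p_+$. For the order $1,2,3,4$,

$$\det(\lambda I-C)=\lambda^4-\Big(p_++p_--\frac{p_+p_-}4\Big)\lambda^3+\frac{p_+p_-}2\lambda^2+\frac{p_+p_-}4\lambda=\lambda(\lambda-\varrho)^2\Big(\lambda+\frac{\varrho}{2+2\varrho}\Big).$$

Thus $\rho(C)=\varrho<p_+$, and $\mathcal R(C)/\mathcal R_{\rm co}\to1+1/\sqrt5$ as $\varrho\to1$.

Here $S$ couples the two slow eigenvectors of $A$, which then decay at a common rate. In the next section we determine how much can be gained by coupling many of them.

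## 4. When Inconsistent Orders Outperform Consistent Orders

### 4.1. An Upper Bound for Every Order

#### 4.1.1. Definitions & Properties

If $A$ is 2-cyclic, changing the signs of the coordinates on one side of the bipartition turns $A$ into $2I-A$. Under Assumption 1 this gives $\|I-A\|<1$, which is the only consequence of 2-cyclicity needed for the upper bound. Define

$$\ell_j=3+\log(n/j),\qquad 1\le j\le n.$$

The first lemma limits the available coupling. Its proof, in Appendix A, adapts the determinant method from the theory of Volterra operators [3].

**Lemma 4.1.** *If $B\in\mathbb R^{n\times n}$ is symmetric and $\|B\|\le1$, then $s_j(\Gamma(B))\le\frac2\pi\ell_j$ for all $j$.*

The constant $2/\pi$ matters, because it determines the power of the logarithm in the next lemma. For $x,h>0$, let

$$f_j(x,h)=xh-\log(1+xh)-\tfrac12\log\!\Big(1+\big(\tfrac2\pi\ell_jxh\big)^2\Big).$$

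**Lemma 4.2.** *Let $n\ge2$, $0<\theta\le1$ and $1\in\mathcal J\subseteq\{1,\dots,n\}$. Suppose that positive numbers $h_j$ satisfy*

$$\sum_{j\in\mathcal J}(1+h_j)\lesssim\theta^2n\qquad\text{and}\qquad\sum_{j\in\mathcal J}f_j(x,h_j)\lesssim\theta nx^2\quad\text{for }0<x\le\tfrac12.$$

*Then $h_1\lesssim\theta n/\log n$.*

The proof is in Appendix B.

#### 4.1.2. Convergence Rates

We use two standard inequalities, due to Weyl and Horn [2]. The first is $|\det(I+X)|\le\prod_j(1+s_j(X))$. The second is

$$\sum_j\phi\big(s_j(XYZ)\big)\le\sum_j\phi\big(s_j(X)s_j(Y)s_j(Z)\big),$$

valid when $\phi$ is increasing and $t\mapsto\phi(e^t)$ is convex.

**Theorem 4.3.** *Suppose Assumption 1 holds and $A$ is 2-cyclic. Then*

$$\mathcal R(C)\lesssim\frac n{\log n}\,\mathcal R_{\rm co}.$$

*Proof.* Let $\rho=\rho(C)$ and $g=(1-\rho)/(1+\rho)$, and let $\mu=a_1\le\dots\le a_n$ be the eigenvalues of $A$. By (2.2), $\rho(A^{-1}G)\le1/g$. Since $\operatorname{tr}(A^{-1}S)=0$ and $\operatorname{tr}A=n$,

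$$\sum_j\frac{(1-a_j)^2}{a_j}=\operatorname{tr}(A^{-1}G)-n\le\frac{2n\rho}{1-\rho}. \tag{4.1}$$

The term $j=1$ shows that $\rho>0$ and $1/\rho\le(2n+1)/(1-\mu)^2$. That is,

$$\mathcal R(C)\le\log(2n+1)+\mathcal R_{\rm co}. \tag{4.2}$$

This proves the theorem for $\mu\ge1/2$, since then $\mathcal R_{\rm co}\ge\log4$.

Now let $\mu<1/2$. Put $\theta=\sqrt\rho$ and

$$H=\rho^{1/4}gA^{-1},\qquad K=H^{1/2}SH^{1/2},\qquad h_j=\rho^{1/4}g/a_j.$$

The matrix $H+K$ is similar to $HG$, so its eigenvalues have modulus at most $\rho^{1/4}$. Their sum is $\sum_jh_j$. Since $\log|1+z|\ge\operatorname{Re}z-|z|^2$ for $|z|\le1/2$,

$$\log|\det(I+xH+xK)|\ge x\sum_jh_j-\theta nx^2\qquad(0<x\le\tfrac12).$$

For an upper bound, factor out $I+xK$. As $K$ is skew-symmetric, $\|(I+xK)^{-1}\|\le1$, and Weyl's inequality gives

$$\log|\det(I+xH+xK)|\le\tfrac12\sum_j\log\big(1+x^2s_j(K)^2\big)+\sum_j\log(1+xh_j).$$

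By Horn's inequality and Lemma 4.1, the first sum does not decrease when $s_j(K)$ is replaced by $\frac2\pi\ell_jh_j$. Hence

$$\sum_{j=1}^nf_j(x,h_j)\le\theta nx^2. \tag{4.3}$$

Let $\mathcal J=\{j:a_j<1/2\}$, which contains $1$. For $j\notin\mathcal J$ we have $h_j\le2\rho^{1/4}$, so $f_j(x,h_j)\ge-\theta x^2\ell_j^2$. Since $\sum_j\ell_j^2\lesssim n$, (4.3) yields the second hypothesis of Lemma 4.2.

By (4.1), $\sum_{\mathcal J}1/a_j\le8n\rho/(1-\rho)$. It follows that $\sum_{\mathcal J}h_j\le8n\rho$ and

$$|\mathcal J|\le\min\{n,\ 4n\rho/(1-\rho)\}\le8n\rho.$$

This is the first hypothesis. The lemma gives $\rho^{1/4}g/\mu\lesssim\sqrt\rho\,n/\log n$, and therefore

$$\mathcal R(C)\le4(\rho^{-1/4}-1)\le8g\rho^{-1/4}\lesssim\frac{\mu n}{\log n}.$$

As $\mathcal R_{\rm co}\ge2\mu$, the proof is complete. ∎

### 4.2. Matrices That Attain the Bound

The construction has three steps. We design the action of $A$ and $S$ on a slow subspace. We then find a singular 2-cyclic matrix whose kernel offers enough coupling. Finally, we perturb this matrix so that the designed action occurs exactly.

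#### 4.2.1. Definitions & Properties

For $u_1\ge\dots\ge u_r>0$, define

$$\delta_l=\frac2\pi\operatorname{arccot}u_l\in(0,1),\qquad\Lambda(u)=\exp\Big(\sum_{l=2}^r\frac{\delta_l}{l-1}\Big).$$

The first step produces a triangular matrix with prescribed phases in the sense of [15]. It is a finite analogue of fractional integration, a classical sectorial operator whose spectrum is a single point.

**Lemma 4.4.** *There are real $2r\times2r$ matrices $\sigma$ and $E$ with the following properties.*

*(i) $\sigma$ is skew-symmetric, and its $l$th largest frequency is at most $u_l$.*

*(ii) $E$ is symmetric positive definite, $\|E\|\le2$, and $\lambda_{\min}(E)\le\pi\Lambda(u)/r$.*

*(iii) Every eigenvalue of $(I+\sigma)^{-1}E$ equals $1$.*

*Proof.* Let $\vartheta_l=\frac\pi r(l-1+\delta_l/2)$, so that $0<\vartheta_1<\dots<\vartheta_r<\pi$. Let $\chi$ be the monic polynomial whose roots are the $2r$ nodes $e^{\pm i\vartheta_l}$. Then $\chi(0)=1$. By Lagrange interpolation at the origin, the weights $c_z=-1/(z\chi'(z))$ at the nodes $z$ satisfy

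$$\sum_zc_z=1,\qquad\sum_zc_zz^k=0\quad(1\le k<2r).$$

Let $V=(z^k)_{0\le k<2r,\,z}$ be the Vandermonde matrix of the nodes, and let $T=V\operatorname{diag}(c_z)V^*$. Its entries are $T_{p,q}=\sum_zc_zz^{p-q}$. Hence $T$ is upper triangular with unit diagonal. It is real because $c_{\bar z}=\overline{c_z}$.

Write $\chi(e^{i\vartheta})=e^{ir\vartheta}\varphi(\vartheta)$, where $\varphi(\vartheta)=\prod_l(2\cos\vartheta-2\cos\vartheta_l)$. The sign of $\varphi'(\vartheta_l)$ is $(-1)^l$, and $e^{ir\vartheta_l}=(-1)^{l-1}e^{i\pi\delta_l/2}$. So at $z=e^{i\vartheta_l}$,

$$c_z=\frac{\sin(\pi\delta_l/2)}{|\varphi'(\vartheta_l)|}\,(1+iu_l).$$

Let $H$ and $K$ be the symmetric and skew-symmetric parts of $T$. Then $H=V\operatorname{diag}(\operatorname{Re}c_z)V^*$ is positive definite, and $H^{-1}K$ has eigenvalues $\pm iu_l$.

We now bound $\|H\|$ from below. Using that $\sin t/t$ decreases on $(0,\pi/2)$ and that $\prod_{j=1}^{r-1}4\sin^2\frac{\pi j}{2r}=r$, we get

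$$|\varphi'(\vartheta_1)|\le2\vartheta_1\prod_{l=2}^r4\sin^2\frac{\vartheta_l}2\le2\vartheta_1r\prod_{l=2}^r\Big(1+\frac{\delta_l}{2(l-1)}\Big)^2\le\pi\delta_1\Lambda(u).$$

Each column of $V$ has squared norm $2r$, and $\sin(\pi\delta_1/2)\ge\delta_1$. Hence $\|H\|\ge2r/(\pi\Lambda(u))$.

Set $E=2(H+I)^{-1}$ and $\sigma=(H+I)^{-1/2}K(H+I)^{-1/2}$. Property (ii) follows from the bound on $\|H\|$. The matrix $\sigma$ is $H^{-1/2}KH^{-1/2}$ multiplied on both sides by a contraction, which gives (i). Finally, $E^{-1/2}(I+\sigma)E^{-1/2}=(T+I)/2$, which gives (iii). ∎

The second step uses a matrix of the Hilbert type familiar from lower bounds for triangular truncation [7, 9]. For even $m\ge2$, let $B_m$ be the $2m\times2m$ matrix with zero diagonal and

$$(B_m)_{p,q}=\frac{\sin(\pi(p-q)/2)}{m\sin(\pi(p-q)/2m)}\qquad(p\ne q).$$

It is symmetric, and its entries vanish when $p-q$ is even.

**Lemma 4.5.** *We have $B_m^2=I$, and $\ker(I-B_m)$ has dimension $m$. The compression of $\Gamma(B_m)$ to this kernel has frequencies*

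$$\tau_l=\frac1m\sum_{j=l}^{m-l}\cot\frac{\pi j}{2m}\ \ge\ \frac2\pi\log\frac m{3l},\qquad1\le l\le m/2.$$

*Proof.* The vectors $v_a=(2m)^{-1/2}(e^{i\pi ap/m})_{p=1}^{2m}$, with $a\in\mathbb Z+\frac12$ taken modulo $2m$, form an orthonormal basis. Let $P$ be the orthogonal projector onto the span of those with $|a|<m/2$. Summing a geometric series gives $B_m=2P-I$. Write $B_mv_a=b_av_a$, where $b_a=\pm1$.

The discrete Fourier expansion of the sawtooth function is

$$\operatorname{sgn}k=\frac km+\frac1{2mi}\sum_{j=1}^{2m-1}\cot\frac{\pi j}{2m}\;e^{i\pi jk/m}\qquad(k\in\mathbb Z,\ |k|<2m).$$

With $N=\operatorname{diag}(1,\dots,2m)$ and $U=e^{i\pi N/m}$, it gives

$$\Gamma(B_m)=\frac{B_mN-NB_m}m+\frac1{2mi}\sum_{j=1}^{2m-1}\cot\frac{\pi j}{2m}\;U^{-j}B_mU^j.$$

The commutator vanishes when compressed to the range of $P$. Moreover, $U^{-j}B_mU^jv_a=b_{a+j}v_a$.

Take $a=\frac{m+1}2-l$. Then $b_{a+j}=-1$ exactly for $l\le j\le l+m-1$. Since the $2m-1$ cotangents sum to zero,

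$$P\,\Gamma(B_m)v_a=\frac im\sum_{j=l}^{l+m-1}\cot\frac{\pi j}{2m}\;v_a=i\tau_lv_a,$$

where the terms with $|j-m|<l$ have cancelled. The conjugate vectors give the eigenvalues $-i\tau_l$. Finally,

$$\tau_l\ge\frac1m\int_l^{m/2}\cot\frac{\pi t}{2m}\,dt=\frac2\pi\log\frac{\sin(\pi/4)}{\sin(\pi l/2m)}\ge\frac2\pi\log\frac m{3l}.\qquad∎$$

The multiple eigenvalue in Lemma 4.4(iii) is sensitive to perturbation. The third step therefore reproduces it exactly, by a fixed point argument.

**Proposition 4.6.** *There is an absolute constant $c_0>0$ for which the following holds. Let $m\ge2$ be even, $d\ge1$, $n=4md$ and $\kappa=\lceil\log_2(2m)\rceil$. Let $\tau'_1\ge\tau'_2\ge\cdots$ list each of $\tau_1,\dots,\tau_{m/2}$ exactly $d$ times. Suppose that $r\le md/2$, that $u_1\ge\dots\ge u_r>0$, and that $u_l\le\tau'_l-\frac14$ for all $l\le r$.*

*Then for every $0<\varepsilon\le c_0\kappa^{-8}$ there is an $n\times n$ matrix $A$ satisfying Assumption 1 with*

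$$\rho(C)=\frac{1-\varepsilon}{1+\varepsilon},\qquad\mu\le\frac{\pi\varepsilon\Lambda(u)}r.$$

*Its coordinates form $2m$ consecutive groups, and its nonzero off-diagonal entries join only groups of opposite parity. In particular, $A$ is 2-cyclic.*

*Proof.* **Step 1: a family of 2-cyclic matrices.** Let $B=B_m\otimes I_{2d}$, whose coordinates form $2m$ groups of size $2d$. Let $\Sigma$ be the diagonal matrix equal to $(-1)^p$ on group $p$, so that $\Sigma B\Sigma=-B$. Let the columns of $V_+$ be a real orthonormal basis of $\ker(I-B)$, and put $V_-=\Sigma V_+$. For a symmetric matrix $F$ of size $n/2$, define

$$A(F)=V_+FV_+^T+V_-(2I-F)V_-^T,\qquad G(F)=I+\Gamma(I-A(F)).$$

Then $A(0)=I-B$. Since $I-A(F)$ anticommutes with $\Sigma$, the matrix $A(F)$ has unit diagonal and the required pattern.

If a symmetric matrix $M$ vanishes on the $2m$ diagonal blocks, then $\|\Gamma(M)\|\le\kappa\|M\|$. To see this, split the groups into two halves, as in [9]. The part of $\Gamma(M)$ between the halves has norm at most $\|M\|$, and the rest is a direct sum to which induction applies. With $G_0=G(0)$, we obtain

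$$\|G_0-I\|\le\kappa,\qquad\|G(F)-G_0\|\le\kappa\|F\|.$$

From now on we use the orthonormal basis $(V_+,V_-)$, and the subscripts $\pm$ denote the two block rows. In this basis $A(F)=\operatorname{diag}(F,2I-F)$. The upper left block of $G_0$ is $I+S_0$, where $S_0$ has each frequency $\tau_l$ with multiplicity $2d$.

**Step 2: embedding $\sigma$.** Take $\sigma$ and $E$ from Lemma 4.4. After an orthogonal similarity of both, $\sigma=\bigoplus_lu'_lJ$ with $0\le u'_l\le\tau'_l-\frac14$. Choose $r$ mutually orthogonal invariant subspaces on which $S_0$ acts as $\operatorname{diag}(\tau'_lJ,-\tau'_lJ)$. On the $l$th subspace, choose $t\in(0,\pi/4]$ with $\tau'_l\cos2t=u'_l$, and take the blocks

$$\begin{bmatrix}\cos t\;I_2\\ \sin t\;I_2\end{bmatrix}\qquad\text{and}\qquad\frac1{\tau'_l\sin2t}\begin{bmatrix}-\sin t\;J\\ \cos t\;J\end{bmatrix}.$$

Here $\tau'_l\sin2t\ge\frac14$. Assembling these blocks gives matrices $X_0$ and $W$, each with $2r$ columns, such that

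$$X_0^TX_0=I,\quad X_0^TS_0X_0=\sigma,\quad X_0^TW=0,\quad X_0^TS_0W=I,\quad\|W\|\le4.$$

Consequently $Z=\frac12\big(X_0+W(I-\sigma)\big)$ satisfies

$$X_0^T(I+S_0)Z=I,\qquad Z^T(I+S_0)X_0=0,\qquad\|Z\|\le5\kappa. \tag{4.4}$$

**Step 3: the fixed point.** Let $\eta=c\kappa^{-4}$, where $c$ is a sufficiently small absolute constant. Set $c_0=c^2$, so that $\varepsilon\le\eta^2$. Define

$$\Pi=I-X_0X_0^T,\qquad\Theta=\varepsilon(I+\sigma)^{-1}E.$$

All eigenvalues of $\Theta$ equal $\varepsilon$, and $\|\Theta\|\le2\eta^2$.

Consider real matrices $\Delta=\Delta^T$, $D$ and $Y$ of sizes $\frac n2\times\frac n2$, $2r\times2r$ and $\frac n2\times2r$, in the compact convex set

$$\|\Delta\|\le\eta,\qquad\|D\|\le17\kappa\eta,\qquad\|Y\|\le\eta. \tag{4.5}$$

To each such triple associate

$$F=\eta\Pi+\Delta,\quad G=G(F),\quad X=X_0+ZD,\quad Q=\begin{bmatrix}X\\Y\end{bmatrix},\quad\Psi=(GQ\Theta)_+-\eta\Pi X.$$

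We have $\|X-X_0\|\lesssim\kappa^2\eta$. For small $c$, both $Q$ and $X^\dagger=(X^TX)^{-1}X^T$ therefore have norm at most $2$. Define a continuous map by

$$\begin{aligned}
D'&=D-(Q^TGQ-I-\sigma),\\
Y'&=(2I-F)^{-1}(GQ\Theta)_-,\\
\Delta'&=\Psi X^\dagger+(\Psi X^\dagger)^T-\tfrac12(X^\dagger)^T(X^T\Psi+\Psi^TX)X^\dagger.
\end{aligned}$$

We check that it preserves (4.5). The bounds $\|G-G_0\|\le2\kappa\eta$ and $\|G_0\|\le2\kappa$ give

$$\|Q^TGQ-X^T(I+S_0)X\|\le16\kappa\eta.$$

By (4.4),

$$X^T(I+S_0)X=I+\sigma+D+(ZD)^T(I+S_0)ZD.$$

Hence $\|D'\|\le16\kappa\eta+O(\kappa^5\eta^2)\le17\kappa\eta$. Also, using $\Pi X_0=0$,

$$\|Y'\|\lesssim\kappa\eta^2,\qquad\|\Delta'\|\lesssim\|\Psi\|\lesssim\kappa^2\eta^2. \tag{4.6}$$

So the map preserves (4.5) when $c$ is small, and Brouwer's theorem gives a fixed point. Let $A=A(F)$ at this point.

The equations $D'=D$ and $Y'=Y$ say that $Q^TGQ=I+\sigma$ and $(2I-F)Y=(GQ\Theta)_-$. They imply that

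$$X^T\Psi=\varepsilon E-Y^T(2I-F)Y-\eta X^T\Pi X,$$

which is symmetric. The equation $\Delta'=\Delta$ then gives $\Delta X=\Psi$, that is, $FX=(GQ\Theta)_+$. Altogether,

$$AQ=GQ\Theta,\qquad Q^TQ=I,\qquad Q^TAQ=\varepsilon E. \tag{4.7}$$

The middle identity is the symmetric part of $Q^TGQ=I+\sigma$.

**Step 4: the spectrum of $C$.** By (2.1) and (4.7), $CQ=Q(I+\Theta)^{-1}(I-\Theta)$. So $\lambda_0=\frac{1-\varepsilon}{1+\varepsilon}$ is an eigenvalue of $C$.

Let $\lambda\ne\lambda_0$ be another eigenvalue. Choose a unit vector $z\in\mathbb C^n$ with

$$z^*\big((1-\lambda)G-(1+\lambda)A\big)=0. \tag{4.8}$$

Multiplying by $Q$ gives $z^*GQ\big((1-\lambda)I-(1+\lambda)\Theta\big)=0$. The last factor is invertible, so $z^*GQ=0$.

Let $Q_0=\begin{bmatrix}X_0\\0\end{bmatrix}$, and write $z=Q_0y+z'$ with $Q_0^Tz'=0$. Then

$$\|y^*(I+\sigma)+z'^*G_0Q_0\|=\|z^*(G_0Q_0-GQ)\|\lesssim\kappa^3\eta.$$

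For small $c$ this gives $\|y\|\le\frac12+2\kappa\|z'\|$. Since $1\le\|y\|+\|z'\|$, we get $\|z'\|\ge1/(6\kappa)$. By (4.6),

$$\alpha:=z^*Az\ge\eta\|z'\|^2-\|\Delta\|\ge\frac{\eta}{72\kappa^2}.$$

We also have $\alpha\le3$, and $z^*Gz=1+i\beta$ with $\beta$ real and $|\beta|\le2\kappa$. Multiplying (4.8) by $z$ gives $\lambda=(1-\alpha+i\beta)/(1+\alpha+i\beta)$. Thus, for small $c$,

$$1-|\lambda|^2=\frac{4\alpha}{(1+\alpha)^2+\beta^2}\ge\frac{\eta}{360\kappa^4}\ge4\eta^2\ge1-\lambda_0^2.$$

Hence $\rho(C)=\lambda_0<1$, and $A$ is positive definite by the Ostrowski–Reich theorem. Finally, (4.7) gives $\mu\le\varepsilon\lambda_{\min}(E)\le\pi\varepsilon\Lambda(u)/r$. ∎

#### 4.2.2. Convergence Rates

Appending an identity block to $A$ changes neither $\mu$ nor $\rho(C)$. We use this below to reach dimensions that are not of the form $4md$.

**Theorem 4.7.** *There is an absolute constant $c_1>0$ such that, for every $n\ge56$ and $0<\varepsilon\le c_1(\log n)^{-8}$, some $n\times n$ 2-cyclic matrix satisfies Assumption 1 and*

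$$\rho(C)=\frac{1-\varepsilon}{1+\varepsilon},\qquad\mu\lesssim\frac{\varepsilon\log n}n,\qquad\mu\le\frac12.$$

*Proof.* We apply Proposition 4.6 with

$$m=2\lfloor n/8\rfloor,\qquad d=1,\qquad r=\lfloor m/13\rfloor,\qquad u_l=\frac2\pi\log\frac{er}l.$$

By Lemma 4.5, $\tau_l-u_l\ge\frac2\pi\log\frac{13}{3e}>\frac14$. Since $\operatorname{arccot}u\le1/u$, we have $\delta_l\le1/\log(er/l)$. The function $t\mapsto1/(t\log(er/t))$ decreases on $[1,r]$, so

$$\sum_{l=2}^r\frac{\delta_l}{l-1}\le1+\sum_{l=2}^r\frac{\delta_l}l\le1+\int_1^r\frac{dt}{t\log(er/t)}=1+\log\log(er).$$

Thus $\mu\le\pi e\,\varepsilon\log(er)/r$. As $r\asymp n$ and $\kappa\lesssim\log n$, the claims follow for small $c_1$. ∎

These matrices have $\mathcal R(C)\ge2\varepsilon$. Together with Theorem 4.3 and (3.1), this determines the largest possible improvement.

**Corollary 4.8.** *Over $n\times n$ 2-cyclic matrices satisfying Assumption 1,*

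$$\sup_A\frac{\mathcal R(C)}{\mathcal R_{\rm co}}\asymp\frac n{\log n},\qquad\sup_{A:\ \mu\le1/2}\frac{\mathcal R(C)}{\mathcal R_{\rm rcd}}\asymp\frac n{\log n}.$$

*Both estimates remain valid, with the same constants, when $\mu$ is restricted to any interval $(0,\mu_0]$ with $0<\mu_0\le1/2$.*

For the last statement, take $\varepsilon$ small in Theorem 4.7. For $2\le n<56$, consistent orders give the lower bounds.

### 4.3. Rates That Do Not Deteriorate with the Condition Number

If the number of groups in Proposition 4.6 stays fixed, then $\varepsilon$ can stay fixed as well.

**Theorem 4.9.** *For every $\gamma\in(0,1)$ there is $\rho_\gamma\in(0,1)$ such that, for all sufficiently large $n$, some $n\times n$ 2-cyclic matrix satisfies Assumption 1 and*

$$\rho(C)=\rho_\gamma,\qquad\mu\le n^{-\gamma}.$$

*For $\gamma=1/7$, the order can consist of four consecutive groups, taken alternately from the two sides of the bipartition. For $\gamma=1$, no such constant exists.*

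*Proof.* By Lemma 4.5, we can fix $m$ so that

$$\delta=\frac2\pi\operatorname{arccot}\Big(\tau_1-\frac14\Big)<1-\gamma.$$

Apply Proposition 4.6 with $r=d=\lfloor n/(4m)\rfloor$, all $u_l=\tau_1-\frac14$, and $\varepsilon=c_0\kappa^{-8}$. Then $\rho(C)$ depends only on $m$. Moreover, $\mu\le\pi e\,\varepsilon d^{\delta-1}\le n^{-\gamma}$ for large $n$.

For $m=2$ we have $\tau_1=\frac12$, so $1-\delta=\frac2\pi\arctan\frac14>\frac17$. Finally, if $\mu\le1/n$, then Theorem 4.3 gives $\mathcal R(C)\lesssim1/\log n$, which tends to zero. ∎

On these matrices $\mathcal R_{\rm sor}\to0$ while $\mathcal R(C)$ is constant. Changing the order can thus be worth more than optimal overrelaxation, and the largest such gain is $n^{1/2+o(1)}$.

**Corollary 4.10.** *For $n\ge56$, over $n\times n$ 2-cyclic matrices satisfying Assumption 1 with $\mu\le1/2$,*

$$\frac{\sqrt n}{(\log n)^{9/2}}\lesssim\sup_A\frac{\mathcal R(C)}{\mathcal R_{\rm sor}}\lesssim\sqrt n.$$

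*Proof.* Theorem 4.7 gives $\mathcal R(C)/\sqrt\mu\gtrsim\sqrt{\varepsilon n/\log n}$, and we take $\varepsilon=c_1(\log n)^{-8}$. Conversely, Theorem 4.3 and (4.2) give

$$\mathcal R(C)\lesssim\min\{\mu n/\log n,\ \log n\}\le\sqrt{\mu n}.$$

Now apply (3.1). ∎

**Remark 1.** These gains appear only after a transient. Let $x$ be a unit eigenvector of $A$ for $\mu$. Since $\sum_{k\ge0}C^k=A^{-1}(I-L)$, we have $\sum_kx^TAC^kx=(1+\mu)/2$. In the energy norm this gives $\sum_k\|C^k\|_A\ge1/(2\mu)$. As $\|C\|_A\le1$, the bound $\|C^k\|_A\le\frac12$ requires $k\ge1/(4\mu)$, whatever the order. The faster rate matters when high accuracy is sought.

**Remark 2.** The same coupling can also slow CCD down. For $A=I-(1-\mu)B_m$ and $\mu\to0$, Lemma 4.5 shows that $\mu A^{-1}G$ has an eigenvalue tending to $1+i\tau_1$. By (2.2),

$$\limsup_{\mu\to0}\frac{\mathcal R(C)}{\mathcal R_{\rm rcd}}\le\frac2{1+\tau_1^2}.$$

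This is the logarithmic loss found by Oswald [9]. Already for $m=6$ we have $\tau_1>1$, so CCD does not beat RCD in every order on 2-cyclic matrices.

## 5. Conclusion

We determined, up to absolute constants, how much the choice of cyclic order can improve the asymptotic rate of CCD on positive definite 2-cyclic matrices. Consistent orders are optimal for M-matrices. With arbitrary signs they can be slower than another order by a factor of order $n/\log n$, and by no more. We do not know the leading constant in this estimate, or whether the spectral radius $\rho_\gamma$ in Theorem 4.9 can be made arbitrarily small.

## References

[1] A. Beck and L. Tetruashvili, *On the convergence of block coordinate descent type methods*, SIAM J. Optim., 23 (2013), pp. 2037–2060.

[2] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[3] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, American Mathematical Society, 1970.

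[4] M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo, and N. D. Vanli, *When cyclic coordinate descent outperforms randomized coordinate descent*, in NIPS, 2017.

[5] B. He, C. De Sa, I. Mitliagkas, and C. Ré, *Scan order in Gibbs sampling: Models in which it matters and bounds on how much*, in NIPS, 2016.

[6] Y. Kwon, *Cost comparisons for random and deterministic scans in component-wise Markov chains*, arXiv:2610.01121, (2026).

[7] R. Mathias, *The Hadamard operator norm of a circulant and applications*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1152–1167.

[8] Y. Nesterov, *Efficiency of coordinate descent methods on huge-scale optimization problems*, SIAM J. Optim., 22 (2012), pp. 341–362.

[9] P. Oswald, *On the convergence rate of SOR: A worst case estimate*, Computing, 52 (1994), pp. 245–255.

[10] P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, arXiv:1510.04727, (2015).

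[11] G. O. Roberts and J. S. Rosenthal, *Surprising convergence properties of some simple Gibbs samplers under various scans*, Int. J. Statist. Probab., 5 (2016), no. 1.

[12] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, arXiv:1604.07130, (2016).

[13] R. S. Varga, *Orderings of the successive overrelaxation scheme*, Pacific J. Math., 9 (1959), pp. 925–939.

[14] R. S. Varga, *Matrix Iterative Analysis*, Springer, 2009.

[15] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, *On the phases of a complex matrix*, arXiv:1904.07211, (2019).

[16] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, 1971.

[17] R. Yu and J. Diakonikolas, *Tight convergence bounds for the classical Kaczmarz method*, arXiv:2609.32034, (2026).

## Appendix A. Proof of Lemma 4.1

Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of the Hermitian matrix $i\Gamma(B)$. They are symmetric about zero, so $s_j(\Gamma(B))=\nu_k$ with $k=\lceil j/2\rceil$. Let $P$ be the orthogonal projector onto the span of the first $k$ eigenvectors. The matrix $Y=\Gamma(P)$ is skew-Hermitian, and we denote its singular values by $y_1,\dots,y_n$. Then

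$$k\nu_k\le\operatorname{tr}\big(iP\,\Gamma(B)\big)=-i\operatorname{tr}(YB)\le\sum_py_p,\qquad\sum_py_p^2\le\operatorname{tr}P^2=k. \tag{A.1}$$

For $x,t\ge0$, the matrix $I+xY+tP$ has positive definite Hermitian part, and so does its inverse. Hence

$$\frac d{dt}\log|\det(I+xY+tP)|=\operatorname{Re}\operatorname{tr}\big(P(I+xY+tP)^{-1}\big)\ge0.$$

The matrix $Y+P$ is upper triangular with diagonal entries $P_{p,p}$. Comparing $t=0$ with $t=x$ gives

$$\tfrac12\sum_p\log(1+x^2y_p^2)\le\sum_p\log(1+xP_{p,p})\le n\log(1+xk/n).$$

Integrate against $dx/x^2$ over $(1,\infty)$. The integral of $\frac12x^{-2}\log(1+x^2y^2)$ over $(0,\infty)$ is $\pi y/2$, and its integral over $(0,1)$ is at most $y^2/2$. Therefore

$$\frac\pi2\sum_py_p-\frac k2\le n\log\Big(1+\frac kn\Big)+k\log\Big(1+\frac nk\Big)\le k+k\log\frac{2n}k.$$

By (A.1) and $k\ge j/2$, we conclude that $\frac\pi2\nu_k\le\frac32+\log(4n/j)\le\ell_j$. ∎

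## Appendix B. Proof of Lemma 4.2

All indices lie in $\mathcal J$ unless stated otherwise. Put $N=\theta n$ and $t_j=\log h_j$, and note that $\sum_jh_j\lesssim N$. Call $j$ *regular* if $t_j\ge\ell_j-\ell_j^{1/3}$, and *exceptional* otherwise. Since $\ell_j\ge3$, regular indices satisfy

$$\ell_j\le2t_j,\qquad\ell_j\le t_j+2t_j^{1/3}. \tag{B.1}$$

**Exceptional indices.** These satisfy $h_j\le e^3(n/j)\exp(-\ell_j^{1/3})$. For each integer $k$, the sum of $1/j$ over the indices with $k\le\ell_j<k+1$ is at most $2$. Together with $\sum_{j=1}^n\ell_j^2\lesssim n$, this gives $\sum_{\rm exc}(1+h_j)\ell_j^2\lesssim n$. By the Cauchy–Schwarz inequality and the first hypothesis,

$$\sum_{\rm exc}(1+h_j)\ell_j\lesssim N. \tag{B.2}$$

If the index $1$ is exceptional, this proves the lemma. We assume from now on that it is regular.

**An integrated inequality.** For $0<\eta\le\frac12$, let

$$W_\eta=\sum_jh_j^{1-\eta}(1+\eta\ell_j).$$

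By (B.1), a regular term is at most $h_je^{-\eta t_j}(1+2\eta t_j)\le2h_j$. The exceptional terms are controlled by (B.2), because $h^{1-\eta}\le1+h$. Hence $W_\eta\lesssim N$.

We use the integrals

$$\int_0^\infty x^{\eta-2}\log(1+xy)\,dx=\frac{\pi y^{1-\eta}}{(1-\eta)\sin\pi\eta},$$

$$\int_0^\infty\frac{x^{\eta-2}}2\log(1+x^2y^2)\,dx=\frac{\pi y^{1-\eta}}{2(1-\eta)\cos(\pi\eta/2)}.$$

Multiply the second hypothesis by $\eta x^{\eta-2}$ and integrate over $(0,\frac12)$. Bound the two logarithmic terms by their integrals over $(0,\infty)$, and use $\frac2\pi\ell_j\ge1$. The result is

$$2^{-\eta}\sum_jh_j\le(1+O(\eta))W_\eta+O(\eta N).$$

Thus $\sum_jh_j-W_\eta\lesssim\eta N$.

For an exceptional index, the inequality $h^{1-\eta}\le h+\eta$ gives

$$h_j^{1-\eta}(1+\eta\ell_j)-h_j\le\eta+\eta(1+h_j)\ell_j.$$

By (B.2), we may therefore discard these indices at a cost of $O(\eta N)$. Let $\psi(y)=1-e^{-y}(1+y)$. Using (B.1), we arrive at

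$$\sum_{\rm reg}h_j\psi(\eta t_j)\lesssim\eta N+\eta\sum_{\rm reg}h_jt_j^{1/3}e^{-\eta t_j}. \tag{B.3}$$

**Two applications of (B.3).** The function $\psi$ is nonnegative and increasing on $[0,\infty)$, and $\psi(1)>\frac14$. For $t\ge2$, let $M(t)$ be the sum of $h_j$ over the regular indices with $t_j\ge t$.

Take $\eta=1/t$ in (B.3). Since $t_j^{1/3}e^{-t_j/t}\le t^{1/3}$, we get $M(t)\lesssim Nt^{-2/3}$. Summing over dyadic ranges gives

$$\sum_{\rm reg}h_jt_j^{1/3}\lesssim N+\sum_{k\ge1}2^{k/3}M(2^k)\lesssim N.$$

Substituting this into (B.3) improves the estimate to $M(t)\lesssim N/t$ for all $t\ge2$.

Finally, $\ell_1\ge3+\log2$ implies $t_1\ge2$, and (B.1) gives $t_1\ge\frac12\log n$. Hence $h_1\le M(t_1)\lesssim N/\log n$. ∎
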